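# Geodesic Regression Through a Stable Convex Relaxation: Sharp Dimension-Free Rates and Private Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic regression fits a geodesic to responses in a curved space by least squares. Its energy is not convex, and its known guarantees depend on the entropy of the space or on lower bounds for the curvature. For every dataset in every Hadamard space, we construct a curve that solves a strongly convex problem, fits the data at least as well as every geodesic with a Pythagorean margin, and is Lipschitz in the responses. We deduce that least-squares geodesic regression itself has mean squared error at most $96\sigma^2\log(en)/n$ for every design, assuming only that the noise has variance at most $\sigma^2$. The bound involves neither the dimension, the curvature, nor the length of the geodesic. No estimator can remove the logarithm, even for symmetric positive definite matrices. For bounded noise we extend the rate to spaces with a positive upper curvature bound, including spheres and Kendall's planar shape space. Lastly, we show that the sensitivity of the least-squares footpoint need not tend to zero, whereas the relaxation gives a differentially private geodesic by output perturbation.

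## 1 Introduction and Motivation

Simple linear regression comes with a very general guarantee. If $n$ independent responses have means on a line and total variance at most $\sigma^2$, the fitted values have mean squared error at most $2\sigma^2/n$, whatever the design and the dimension of the response. Geodesic regression (Fletcher, 2011) is the standard counterpart for shapes, directions and covariance matrices, and its theory is much less complete. Cornea et al. (2017) give asymptotic results on symmetric spaces. Hanik and von Tycowicz (2026) prove local existence and uniqueness for a bi-invariant variant. The closest finite-sample results are those of Schötz (2022) for locally weighted least-squares geodesics. They require an entropy bound, more than two moments, and conditions on the exponential map that exclude branching geodesics.

A related gap appears when the fit must be sanitised. Kulkarni and Soto (2025) study geodesic regression under differential privacy (DP; Dwork et al., 2006). They bound the sensitivity of the gradient of the energy, and in negative curvature their bound grows exponentially with the spread of the data. They leave open the sensitivity of the fitted parameters themselves, which output perturbation requires.

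For the Fréchet mean, both matters are well understood. Reimherr et al. (2021) bound its sensitivity. Dimension-free rates were obtained by Sturm (2003) for the inductive mean, and by Le Gouic et al. (2023), Escande (2024), Brunel and Serres (2025) and Boukhateb et al. (2026) for the sample mean. Schötz (2026) treats weighted means, and hence local constant regression. Several of these proofs obtain accuracy from low sensitivity. That route is not directly available for geodesic regression. The energy is not geodesically convex, even in nonpositive curvature (Hansen, 2020), and we show that one record can move its minimiser by a distance that does not shrink with $n$.

In this paper we introduce a convex relaxation, which we call the *string*. It has low sensitivity and satisfies a Pythagorean inequality against all geodesics at once (Theorem 3.5), so its accuracy passes to the unstable least-squares geodesic $\hat\gamma$. Our main result (Theorem 4.2) is that, in every Hadamard space and for every design,

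$$
\mathbb E\,\frac1n\sum_{j=1}^n d\big(\hat\gamma(x_j),\gamma(x_j)\big)^2\le \frac{96\,\sigma^2\log(en)}{n},
$$

where $\gamma$ is the true geodesic. To our knowledge this is the first rate for geodesic regression that is free of both entropy and lower curvature bounds. A matching lower bound (Theorem 4.4) shows that $\sigma^2\log n/n$ is the minimax rate over Hadamard spaces. We then extend the upper bound to positive curvature (Theorem 4.5) and use the string to release a private footpoint and shooting vector (Theorem 4.6).

## 2 Background and Notation

### 2.1 Riemannian Manifolds and Hadamard Spaces

We refer to Bridson and Haefliger (1999) and Sturm (2003) for the material below. All spaces are separable.

A geodesic is a map $g$ from an interval to $(\mathcal M,d)$ with $d(g(s),g(t))=\omega|s-t|$ for some speed $\omega\ge0$. A local geodesic satisfies this locally. A space is CAT($\kappa$) if its geodesic triangles are at least as thin as those of the model surface of curvature $\kappa$; for $\kappa>0$ this is required of triangles with perimeter below $2\pi/\sqrt\kappa$. A *Hadamard space* is a complete CAT(0) space. Examples are complete simply connected manifolds of nonpositive curvature (Hadamard manifolds), such as the symmetric positive definite (SPD) matrices with the affine-invariant metric, as well as Hilbert spaces and spaces of phylogenetic trees. Unless stated otherwise, $\mathcal M$ is a Hadamard space.

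A nonzero finite measure $\nu$ with finite second moment has a unique Fréchet mean $b$, the minimiser of $\int d(y,\cdot)^2\,\nu(dy)$. We use three standard facts. The first is the variance inequality

$$
\int\big[d(y,q)^2-d(y,b)^2-d(b,q)^2\big]\,\nu(dy)\ge0\qquad(q\in\mathcal M).\tag{1}
$$

We regard every point as a mean of the zero measure, so that (1) holds for it too. The second is Reshetnyak's quadruple inequality

$$
d(a,b')^2+d(a',b)^2-d(a,b)^2-d(a',b')^2\le2\,d(a,a')\,d(b,b').\tag{2}
$$

Third, random points $Z,Z'$ with Fréchet means $b,b'$ satisfy

$$
d(b,b')\le\mathbb E\,d(Z,Z').\tag{3}
$$

In particular, the distance between two geodesics is a convex function of time.

### 2.2 Geodesic Regression

Let $D=\{(x_j,y_j)\}_{j=1}^n\subset\mathbb R\times\mathcal M$ and $I=[x_{\min},x_{\max}]$. Ties among the covariates are allowed. A least-squares geodesic minimises

$$
E(g)=\frac1{2n}\sum_{j=1}^n d(g(x_j),y_j)^2 .
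$$

On a manifold, $g(x)=\mathrm{Exp}(p,xv)$ for a footpoint $p$ and a shooting vector $v$. For any curve we abbreviate $g_j=g(x_j)$. We call $D$ *$\tau$-close* if some geodesic $g$ has $d(g_j,y_j)\le\tau$ for all $j$. Constant curves are geodesics, so this holds whenever the responses lie in a ball of radius $\tau$.

We allow the records to carry weights $\lambda_j>0$. These are needed only for positive curvature, and they equal one in every statement where they do not appear. Let $\bar x$ be the weighted mean of the covariates. The *depth* of $t$ is

$$
r(t)=\min\{r_-(t),r_+(t)\},\qquad r_-(t)=\sum_{x_j\le t}\lambda_j,\qquad r_+(t)=\sum_{x_j\ge t}\lambda_j .
$$

Sorting the covariates and summing a harmonic series gives

$$
\sum_j\frac1{r(x_j)}\le\frac{2\log(en)}{\min_j\lambda_j}.\tag{4}
$$

### 2.3 Differential Privacy

We write $D\sim D'$ if the datasets differ in one record, whose covariate and response may both change. A mechanism is $\epsilon$-DP if the probability of each output event changes by a factor of at most $e^\epsilon$ between adjacent datasets. Budgets add under composition, and post-processing preserves privacy. The sensitivity of an $\mathcal M$-valued statistic $T$ is $\sup_{D\sim D'}d(T_D,T_{D'})$.

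## 3 Sensitivity Analysis

We first show that least squares is unsuitable for output perturbation. The proof is in Appendix A.

**Proposition 3.1.** *In the hyperbolic plane, fix a sufficiently large $h$. For arbitrarily large $n$ there are adjacent datasets with the same covariates, each of depth at least $n/5$, and with responses in a ball of radius $h$, whose least-squares footpoints are at least $h/500$ apart.*

We therefore enlarge the class of curves. Define

$$
A_-(t)=\sum_j\lambda_j(t-x_j)_+,\qquad A_+(t)=\sum_j\lambda_j(x_j-t)_+,\qquad u=\tfrac12\min\{A_-,A_+\}.
$$

Thus $u=A_-/2$ to the left of $\bar x$ and $u=A_+/2$ to the right. It vanishes at the ends of $I$ and is positive inside.

**Definition 3.2.** The *string* $c=c_D$ is the absolutely continuous curve on $I$ that minimises

$$
\int_I|\dot c(t)|^2\,dt+\sum_{j:\,u(x_j)>0}\frac{\lambda_j}{u(x_j)}\,d(c(x_j),y_j)^2,
$$

subject to its value at each end of $I$ being the weighted Fréchet mean of the responses observed there. We extend it by constants outside $I$.

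Between consecutive covariates $a<b$, the integral is at least $d(c(a),c(b))^2/(b-a)$, with equality only for the geodesic. The problem thus reduces to minimising a continuous, strongly convex function on a finite power of $\mathcal M$. Hence the string exists, is unique and is piecewise geodesic (Sturm, 2003, Proposition 1.7).

Energy penalties are familiar in manifold-valued smoothing (Steinke et al., 2010), and Lemma 3.4 below is a discrete form of the subharmonicity of the distance between harmonic maps (Korevaar and Schoen, 1993). Dividing a measure by its potential is a device known from Skorokhod embedding (Cox et al., 2011). What is new is that these particular weights make the curve dominate every geodesic while leaving it only $O(\log n)$ effective degrees of freedom.

Let $S\subset I$ be any finite set containing the covariates, and write $b\sim a$ for neighbours in $S$. Minimising over one value at a time shows that, for each $a\in S$,

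$$
c(a)\ \text{is the Fréchet mean of}\ \sum_{x_j=a}\lambda_j\delta_{y_j}+u(a)\sum_{b\sim a}\frac{\delta_{c(b)}}{|a-b|}.\tag{5}
$$

This also gives an algorithm. Take unit weights, let $S$ be the set of covariates, and let $\varrho$ be the ratio of $|I|$ to the smallest gap. By (3), updating all values according to (5) contracts the maximum distance by a factor of at most $1-1/(1+n\varrho)$. The rate does not depend on $\mathcal M$, and without ties each update is a mean of at most three points.

From now on, $S$ also contains $\bar x$ and any point of $I$ at which we evaluate the string. For $f:S\to\mathbb R$ put

$$
m_a=\sum_{x_j=a}\lambda_j,\qquad \partial^2f(a)=\sum_{b\sim a}\frac{f(b)-f(a)}{|a-b|},\qquad \mathcal Lf(a)=m_af(a)-u(a)\,\partial^2f(a).
$$

The operator $\partial^2$ is symmetric, and $\mathcal L$ does not depend on the responses or on $\mathcal M$.

**Lemma 3.3.** *For any weights $\lambda_j$, the matrix $H=\mathcal L^{-1}$ exists and has nonnegative entries. Moreover:*

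*(a) $\sum_bH_{ab}m_b=1$;*

*(b) $\sum_a\mathcal Lf(a)\ge\frac12\sum_am_af(a)$ for every $f\ge0$;*

*(c) $H_{ab}\le4/\max\{r(a),r(b)\}$;*

*(d) $\sum_bH_{ab}m_bH_{bb}\le40/r(a)$.*

*Proof.* The claims are immediate if $I$ is a point, so assume it is not. Suppose $f$ has a negative minimum, and let $a$ be its leftmost minimiser. If $a$ is an end of $I$, then $\mathcal Lf(a)=m_af(a)<0$. Otherwise $u(a)>0$ and $\partial^2f(a)>0$, and again $\mathcal Lf(a)<0$. Thus $\mathcal Lf\ge0$ implies $f\ge0$, so $\mathcal L$ is invertible and $H\ge0$. Part (a) follows from $\mathcal L1=m$.

If $a\le\bar x$, then $u\le A_-/2$ with equality at $a$. Hence $\partial^2u(a)\le\partial^2A_-(a)/2=m_a/2$. The same holds for $a\ge\bar x$ by reflection. Since $\sum_a\mathcal Lf(a)=\sum_a(m_a-\partial^2u(a))f(a)$, we obtain (b).

For (c), assume by reflection that $b\le\bar x$, and put $h(a)=H_{ab}$. By (b), $\sum_am_ah(a)\le2$. At interior points $a\ne b$ we have $u\,\partial^2h=mh\ge0$, and $h$ vanishes at each end of $I$ other than $b$. So $h$ is convex on each side of $b$, nondecreasing on the left and nonincreasing on the right.

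Suppose $b$ is interior, and let $s$ be the left slope of $h$ at $b$. Then

$$
u(b)s\le-u(b)\,\partial^2h(b)=1-m_bh(b)\le1 .
$$

Convexity gives $h(b)\le h(a)+s(b-a)$ for $a\le b$. Multiplying by $m_a$, summing, and using $A_-(b)=2u(b)$, we find

$$
r_-(b)h(b)\le\sum_{a\le b}m_ah(a)+2 .
$$

This also holds trivially for $b=x_{\min}$. Therefore $r_-(b)h(b)+\sum_{a>b}m_ah(a)\le4$. The monotonicity of $h$ now gives $h(a)\le4/r_-(\max\{a,b\})$, which implies (c).

Part (d) is used only for pointwise error bounds and is proved in Appendix B. ∎

The next lemma turns distances between curves into subsolutions for $\mathcal L$.

**Lemma 3.4.** *Let $c,c':S\to\mathcal M$ and $f=d(c,c')$. Fix $a\in S$, $w\ge0$, and finitely supported measures $\alpha,\alpha'$ with masses $|\alpha|,|\alpha'|$. Suppose that $c(a)$ is a mean of $\alpha+w\sum_{b\sim a}\delta_{c(b)}/|a-b|$, and that $c'(a)$ is a mean of $\alpha'+w\sum_{b\sim a}\delta_{c'(b)}/|a-b|$. Then*

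$$
(|\alpha|+|\alpha'|)f(a)^2-2wf(a)\,\partial^2f(a)\le\int\big[d(y,c'(a))^2-d(y,c(a))^2\big]\,(\alpha-\alpha')(dy).
$$

*Proof.* Apply (1) to the first measure with $q=c'(a)$ and to the second with $q=c(a)$, and add. A neighbour $b$ contributes $w/|a-b|$ times

$$
d(c(b),c'(a))^2+d(c'(b),c(a))^2-d(c(b),c(a))^2-d(c'(b),c'(a))^2-2f(a)^2 .
$$

By (2), this is at most $2f(a)(f(b)-f(a))$. Rearranging gives the claim. ∎

**Theorem 3.5.** *Let $c$ be the string of any dataset $D$ with weights $\lambda_j$.*

*(a) For every geodesic $g$ on $I$,*

$$
\sum_j\lambda_jd(y_j,g_j)^2\ \ge\ \sum_j\lambda_jd(y_j,c_j)^2+\frac12\sum_j\lambda_jd(c_j,g_j)^2.\tag{6}
$$

*(b) If a geodesic $g$ has $d(g_j,y_j)\le\tau$ for all $j$, then $d(c(t),g(t))\le\tau$ on $I$. In particular, the string reproduces geodesics exactly.*

*(c) If $c'$ is the string for responses $y_j'$ with the same covariates and weights, then for $t\in I$,*

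$$
d(c(t),c'(t))\le\sum_j\lambda_jH_{t,x_j}\,d(y_j,y_j')\le\frac4{r(t)}\sum_j\lambda_jd(y_j,y_j').\tag{7}
$$

*Proof.* At an interior point $a$, the value $g(a)$ is the mean of $\sum_{b\sim a}\delta_{g(b)}/|a-b|$, and at the ends $u(a)=0$. Lemma 3.4 therefore applies to $c$ and $g$ with $w=u(a)$ and $\alpha'=0$. For $f=d(c,g)$, the inequality $\partial^2(f^2)\ge2f\,\partial^2f$ gives

$$
\mathcal L(f^2)(a)\le\sum_{x_j=a}\lambda_j\big[d(y_j,g_j)^2-d(y_j,c_j)^2\big].\tag{8}
$$

Summing over $a$ and using Lemma 3.3(b) proves (a). In the situation of (b), the right side of (8) is at most $\tau^2m_a$, and applying $H$ gives $f^2\le\tau^2$.

For (c), put $f=d(c,c')$. Lemma 3.4 and (2) give

$$
2f(a)\,\mathcal Lf(a)\le2f(a)\sum_{x_j=a}\lambda_jd(y_j,y_j').
$$

We may cancel $2f(a)$, because $\mathcal Lf(a)\le0$ wherever $f(a)=0$. Now apply $H$ and Lemma 3.3(c). ∎

For public covariates, (7) already bounds the sensitivity: at a median covariate, changing one response moves the string by at most $8d(y_j,y_j')/n$. A private covariate also changes $u$, and we treat this next.

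**Lemma 3.6.** *Let $D^+=D\cup\{(x_*,y_*)\}$ be $\tau$-close, and let $x_*$ have depth at least $q\ge1$ in $D$. Then $d(c_D(t),c_{D^+}(t))\le10\tau/q$ for all $t\in\mathbb R$.*

*Proof.* The two datasets have the same interval $I$. We use a common set $S$ and mark the objects belonging to $D^+$ by a superscript $+$. Since $A_-(t)\ge q(t-x_*)_+$ and $A_+(t)\ge q(x_*-t)_+$, we have $u^+=\rho u$ with $1\le\rho\le1+1/q$. We take $\rho=1$ at the ends of $I$.

Multiply the measure in (5) by $\rho(a)$, which leaves its mean unchanged, and apply Lemma 3.4 with $w=u^+(a)$. With $f=d(c,c^+)$ and $\chi=\mathbf 1\{a=x_*\}$, we obtain at $a$

$$
\begin{aligned}
(\rho m_a+m_a^+)f^2-2u^+f\,\partial^2f\le{}&(\rho-1)\sum_{x_j=a}\big[d(y_j,c^+)^2-d(y_j,c)^2\big]\\
&+\chi\big[d(y_*,c)^2-d(y_*,c^+)^2\big],
\end{aligned}
$$

where the sum runs over $D$. By Theorem 3.5(b), every record of $D^+$ has residual at most $2\tau$ with respect to $c$. By the triangle inequality, the first bracket is at most $f^2+4\tau f$, and when $\chi=1$ the second is at most $4\tau f-f^2$. Using $m_a^+=m_a+\chi$ and cancelling $2f$ as before gives

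$$
\mathcal L^+f(a)\le2\tau\,(m_a^+/q+\chi).
$$

Parts (a) and (c) of Lemma 3.3 yield $f\le2\tau(1/q+4/q)$. ∎

Records with extreme covariates remain influential, so we average over trimming levels. Order the records by covariate, breaking ties by index, and let $D_{l,l'}$ omit the first $l$ and the last $l'$ of them. For an integer $1\le k\le(|D|+1)/2$, define

$$
T_D(t)=\text{the Fréchet mean of the }k^2\text{ points }c_{D_{l,l'}}(t),\qquad0\le l,l'<k .
$$

**Theorem 3.7.** *Let $D\sim D'$ have size $n\ge2k$, and let $t\in\mathbb R$. Suppose either that all responses lie in a ball of radius $\tau$, or that both datasets are $\tau$-close and $t$ has depth greater than $k$ in $D$. Then*

$$
d(T_D(t),T_{D'}(t))\le\frac{48\,\tau\log(ek)}{k}.
$$

*Proof.* Let $D^-$ consist of the $n-1$ common records. It suffices to bound $d(T_D(t),T_{D^-}(t))$ by half the stated amount, since the same argument applies to $D'$.

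Let $i$ records precede the extra record of $D$ and let $i'$ follow it. Define a permutation of $\{0,\dots,k-1\}$ by $\beta(l)=l$ for $l<i$, $\beta(l)=k-1$ for $l=i$, and $\beta(l)=l-1$ for $l>i$. Define $\beta'$ from $i'$ in the same way. We compare the strings of $D_{l,l'}$ and $D^-_{\beta(l),\beta'(l')}$ at $t$.

- If $l>i$, then $l'<i'$, because $l+l'<n-1=i+i'$. The two trimmed datasets then coincide. The same holds if $l'>i'$.
- If $l<i$ and $l'<i'$, Lemma 3.6 bounds the distance by $10\tau/(i-l)+10\tau/(i'-l')$.
- At most $2k$ pairs remain, and for these Theorem 3.5(b) bounds the distance by $2\tau$. Indeed, under the first hypothesis both strings stay in the ball. Under the second, $t$ has depth at least $k$ in $D^-$, so it lies in the range of both trimmed datasets.

By (3), $d(T_D(t),T_{D^-}(t))\le k^{-2}\big(20k\tau\log(ek)+4k\tau\big)\le24\tau\log(ek)/k$. ∎

## 4 Accuracy Results

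We use the following model, with deterministic covariates.

**Assumption 4.1.** *The responses are independent, and there is a geodesic $\gamma$ such that $y_j$ has Fréchet mean $\gamma_j$ and $\mathbb E\,d(y_j,\gamma_j)^2\le\sigma^2$ for all $j$.*

### 4.1 Hadamard Spaces

**Theorem 4.2.** *Let Assumption 4.1 hold. Every measurable choice of a geodesic $\hat\gamma$ with $E(\hat\gamma)\le E(\gamma)$, and in particular of a least-squares geodesic, satisfies*

$$
\mathbb E\,\frac1n\sum_jd(\hat\gamma_j,\gamma_j)^2\le\frac{96\,\sigma^2\log(en)}n .
$$

*Moreover, the string satisfies $\mathbb E\,d(c(t),\gamma(t))^2\le160\,\sigma^2/r(t)$ for every $t\in I$.*

*Proof.* For later use we begin more generally. We allow weights, and we let the independent responses have arbitrary Fréchet means $\mu_j$, with $\mathbb E\,d(y_j,\mu_j)^2\le\sigma^2$.

We use the replace-one argument of Bousquet and Elisseeff (2002), as Escande (2024) and Brunel and Serres (2025) do for means. Let $c'$ be the string after $y_j$ is replaced by an independent copy $y_j'$. By (7), the string is Lipschitz in the responses, so all terms below are integrable. Exchanging $y_j$ and $y_j'$, and then using (2) and (7), gives

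$$
\begin{aligned}
\mathbb E\big[d(y_j',c_j)^2-d(y_j,c_j)^2\big]
&=\tfrac12\mathbb E\big[d(y_j',c_j)^2+d(y_j,c_j')^2-d(y_j,c_j)^2-d(y_j',c_j')^2\big]\\
&\le\mathbb E\big[d(y_j,y_j')\,d(c_j,c_j')\big]\le4\sigma^2\lambda_jH_{x_jx_j}.
\end{aligned}
$$

Since $y_j'$ is independent of $c$, inequality (1) gives $\mathbb E\,d(y_j',c_j)^2\ge\mathbb E\,d(y_j,\mu_j)^2+\mathbb E\,d(c_j,\mu_j)^2$. Hence

$$
\mathbb E\big[d(y_j,\mu_j)^2-d(y_j,c_j)^2+d(c_j,\mu_j)^2\big]\le4\sigma^2\lambda_jH_{x_jx_j}.\tag{9}
$$

For any geodesic $g$ we have $\frac13d(g_j,\mu_j)^2\le\frac12d(g_j,c_j)^2+d(c_j,\mu_j)^2$. Combining this with (6),

$$
\sum_j\lambda_j\Big[d(y_j,\mu_j)^2-d(y_j,g_j)^2+\tfrac13d(g_j,\mu_j)^2\Big]
\le\sum_j\lambda_j\Big[d(y_j,\mu_j)^2-d(y_j,c_j)^2+d(c_j,\mu_j)^2\Big].
$$

The right side does not depend on $g$. By (9), Lemma 3.3(c) and (4),

$$
\mathbb E\sup_g\sum_j\lambda_j\Big[d(y_j,\mu_j)^2-d(y_j,g_j)^2+\tfrac13d(g_j,\mu_j)^2\Big]
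\le32\,\sigma^2\,\frac{\max_j\lambda_j^2}{\min_j\lambda_j}\,\log(en).\tag{10}
$$

Now take unit weights and $\mu_j=\gamma_j$. For $g=\hat\gamma$, the first two terms in (10) have a nonnegative sum, which proves the first claim.

For the second, take expectations in (8) with $g=\gamma$. By (9), $\mathcal L(\mathbb Ef^2)(a)\le4\sigma^2m_aH_{aa}$. Apply $H$ and Lemma 3.3(d). ∎

The left side of (10) is a metric analogue of the offset complexity of Liang et al. (2015). The string bounds it without any covering argument. The string also competes with the best geodesic when no regression model holds.

**Corollary 4.3.** *Let $(x,y)$ and the $n$ records of $D$ be i.i.d., with $x\in[0,1]$ and $y$ in a ball of radius $R$. Then*

$$
\mathbb E\,d(c_D(x),y)^2\le\inf_g\mathbb E\,d(g(x),y)^2+\frac{96R^2\log(en)}{n+1},
$$

*where the infimum is over all geodesics on $[0,1]$.*

*Proof.* Let $c$ be the string of all $n+1$ records, and let $c^{-j}$ omit record $j$. If that record has rank $i\in\{2,\dots,n\}$, Lemma 3.6 gives $d(c_j,c^{-j}_j)\le10R/\min\{i-1,n+1-i\}$. For the two extreme ranks the distance is at most $2R$. All residuals are at most $2R$, so

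$$
\sum_jd(c_j^{-j},y_j)^2\le\sum_jd(c_j,y_j)^2+4R\big(4R+20R\log(en)\big).
$$

By (6), the sum on the right is at most $\sum_jd(g_j,y_j)^2$ for any fixed $g$. Take expectations and use exchangeability. ∎

### 4.2 Symmetric Positive Definite Matrices

The logarithm in Theorem 4.2 is necessary, even on smooth manifolds with curvature in $[-\frac12,0]$ and with bounded noise.

**Theorem 4.4.** *Let $n\ge2$, $0<\sigma\le1$, $x_j=j/n$ and $J=\lfloor\log_2n\rfloor$. Let $\mathcal M=\mathrm{SPD}(2J)$ with the affine-invariant metric. For any estimators $\hat\mu_1,\dots,\hat\mu_n$, there is a model satisfying Assumption 4.1, with $d(y_j,\gamma_j)\le\sigma$ almost surely, for which*

$$
\mathbb E\,\frac1n\sum_jd(\hat\mu_j,\gamma_j)^2\ge\frac{\sigma^2\lfloor\log_2n\rfloor}{6000\,n}.
$$

The proof is in Appendix C. In negative curvature, two geodesics can differ near one end and nearly agree everywhere else. Each dyadic range of ranks can therefore carry a degree of freedom of its own.

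### 4.3 Sphere and Kendall Shape Space

Unit spheres of every dimension are CAT(1). Kendall's planar shape spaces are CAT(4) for any number of landmarks. Every closed Riemannian manifold is CAT($\kappa_h$) for some $\kappa_h$. In such spaces the speed must be restricted, since fast geodesics on a circle can approximate arbitrary responses at generic covariates (Schötz, 2022, Remark 6).

**Theorem 4.5.** *Let $\mathcal M$ be a complete CAT($\kappa_h$) space with $\kappa_h>0$, let $x_j\in[0,1]$, and let $\gamma$ be a local geodesic on $[0,1]$ of speed at most $\ell$. Suppose the responses are independent, $\gamma_j$ minimises $\mathbb E\,d(y_j,\cdot)^2$, and $d(y_j,\gamma_j)\le\tau$ almost surely, where $0<\tau\le\pi/(4\sqrt{\kappa_h})$. For each $z>0$, with probability at least $1-e^{-z}$, every local geodesic $\hat\gamma$ of speed at most $\ell$ with $E(\hat\gamma)\le E(\gamma)$ satisfies*

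$$
\frac1n\sum_jd(\hat\gamma_j,\gamma_j)^2\le\frac{C\tau^2}n\Big[(1+\sqrt{\kappa_h}\,\ell)\log(en)+z\Big],
$$

*where $C$ is a universal constant.*

The noise condition holds when the responses and their means lie in a ball of radius $\pi/(8\sqrt{\kappa_h})$, the radius used by Kulkarni and Soto (2025). The theorem also allows the regression curve to travel around the space. The proof, in Appendix D, applies (10) in the cone over $\mathcal M$.

### 4.4 Private Release

Let $\mathcal M$ be a Hadamard manifold of dimension $N$ with sectional curvature at least $\kappa_l$, where $\kappa_l\le0$. Fix a public ball of radius $R$, public points $t_0<t_1$, and an integer $1\le k\le n/2$. Put

$$
\eta=\frac{192\,R\log(ek)}{k\epsilon},\qquad\text{and assume}\qquad(N-1)\sqrt{-\kappa_l}\;\eta\le\tfrac12 .
$$

Project each response onto the ball. Then apply the Laplace mechanism of Reimherr et al. (2021): for $i=0,1$, independently draw $z_i$ with density proportional to $\exp\{-d(z,T_D(t_i))/\eta\}$ with respect to the Riemannian measure. Release

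$$
\tilde p=z_0,\qquad\tilde v=\frac{\mathrm{Log}(z_0,z_1)}{t_1-t_0},\qquad\tilde\gamma(t)=\mathrm{Exp}\big(\tilde p,(t-t_0)\tilde v\big).
$$

Sanitising two points avoids comparing shooting vectors in different tangent spaces.

**Theorem 4.6.** *This mechanism is $\epsilon$-DP over all datasets of size $n$. If Assumption 4.1 holds, the responses lie in the public ball, and $r(t_0),r(t_1)\ge3k$, then*

$$
\mathbb E\sup_{t_0\le t\le t_1}d(\tilde\gamma(t),\gamma(t))^2\le\frac{640\,\sigma^2}k+16N(N+1)\eta^2 .
$$

When $k$ is proportional to $n$, the error is $O\big(\sigma^2/n+N^2R^2\log^2n/(n\epsilon)^2\big)$. Curvature enters only through the condition on $\eta$.

*Proof.* By Bishop's comparison theorem, the volume density in polar coordinates has radial logarithmic derivative at most $(N-1)(1/\rho+\sqrt{-\kappa_l})$ at radius $\rho$. The condition on $\eta$ therefore makes the Laplace density integrable. It also makes the density of $d(z_i,T_D(t_i))$ a nonincreasing multiple of $\rho^{N-1}e^{-\rho/(2\eta)}$. This distance is thus stochastically dominated by a gamma variable with shape $N$ and scale $2\eta$, whose second moment is $4N(N+1)\eta^2$.

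By Theorem 3.7, each centre has sensitivity at most $\eta\epsilon/4$. The unnormalised density and its integral each change by a factor of at most $e^{\epsilon/4}$. Each draw is therefore $\epsilon/2$-DP, and composition gives privacy.

Both $t_0$ and $t_1$ have depth at least $k$ in every trimmed dataset, and trimming depends only on the covariates. By (3) and Theorem 4.2, $\mathbb E\,d(T_D(t_i),\gamma(t_i))^2\le160\sigma^2/k$. Hence

$$
\mathbb E\,d(z_i,\gamma(t_i))^2\le320\sigma^2/k+8N(N+1)\eta^2 .
$$

The distance between $\tilde\gamma$ and $\gamma$ is convex, so it is largest at $t_0$ or $t_1$. ∎

## 5 Discussion

We have shown that, over all Hadamard spaces, geodesic regression costs a logarithmic factor more than linear regression, and that ordinary least squares attains this rate. The least-squares geodesic is accurate although it is unstable, because inequality (6) ties it to a stable curve. A trimmed average of that curve also supplies the sensitivity bound needed for output perturbation.

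The results have some limits. The string is only piecewise geodesic, and we do not give an algorithm for the global least-squares problem. The lower bound uses long geodesics and matrices of size about $2\log_2n$, so it is consistent with a $1/n$ rate for a fixed model. The unconditional privacy guarantee scales with the public radius $R$; Theorem 3.7 replaces $R$ by the residual size $\tau$ only among $\tau$-close datasets. We do not know whether its factor $\log k$ is needed. In positive curvature we prove accuracy but not low sensitivity. Finally, the construction uses the ordering of a scalar covariate, and finding an analogue for several covariates is a natural next problem.

## A Sensitivity of the Least-Squares Footpoint

We prove Proposition 3.1, with curvature $-1$. Consider a right triangle with legs $s\ge s'$ and hypotenuse $L$. Since $\cosh L=\cosh s\cosh s'$, we have $L=s+s'+O(1)$. The median to the hypotenuse has hyperbolic cosine $(\cosh s+\cosh s')/(2\cosh(L/2))$, so its length is at most $(s-s')/2+O(1)$.

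Take two perpendicular lines through a point $o$. Place $a$ and $b$ on the first, at distance $h$ on opposite sides of $o$. Place $w$ on the second, which we call the axis, also at distance $h$ from $o$. Let $F(g)$ be the sum of squared residuals of a geodesic $g$ for the four records

$$
(0,a),\qquad(0,b),\qquad(\tfrac12,o),\qquad(1,w).
$$

Let $g^\circ$ start at distance $h/11$ from $o$ towards $a$ and end at distance $9h/11$ from $o$ towards $w$. Its residuals are at most $10h/11$, $12h/11$, $4h/11+O(1)$ and $2h/11$. Thus

$$
\sqrt{F(g^\circ)}\le h\sqrt{24/11}+O(1).
$$

Now let $g(0)$ lie on the axis, at distance $z$ from $o$. The first two residuals are at least $h+z-O(1)$. Call the other two $e_1$ and $e_2$. Each half of $g$ has length at most $z+e_1$, so $h\le z+2e_1+e_2$, and therefore $e_1^2+e_2^2\ge(h-z)_+^2/5$. Since $2(h+z)^2+(h-z)_+^2/5\ge11h^2/5$, we obtain

$$
\sqrt{F(g)}\ge h\sqrt{11/5}-O(1).
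$$

Moving $g(0)$ by $\delta$ with $g(1)$ fixed changes $\sqrt F$ by at most $2\delta$. Also $\sqrt{11/5}-\sqrt{24/11}>0.006$. Hence, for large $h$, every geodesic with footpoint within $h/1000$ of the axis has $F(g)\ge F(g^\circ)+1$.

Take $n_0>h^2$ copies of the four records. Add $(0,a)$ to form $D$, or $(0,b)$ to form $D'$. Every covariate has depth at least $n_0\ge n/5$. A minimiser for $D$ satisfies $n_0F(g)\le n_0F(g^\circ)+h^2$, so its footpoint is more than $h/1000$ from the axis. It lies on the side of $a$, since otherwise reflection in the axis would lower the energy. Likewise, every minimiser for $D'$ has its footpoint more than $h/1000$ from the axis on the side of $b$. ∎

## B Bound on the Pointwise Variance

We prove Lemma 3.3(d). Fix $t\in S$ and put $\pi(b)=H_{tb}$ and $\psi=u\pi$. By part (c), $\pi\le P:=4/r(t)$. By reflection, it suffices to show

$$
\sum_{b\le\bar x}m_b\pi(b)H_{bb}\le5P .
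$$

The term $b=x_{\min}$ equals $\pi(b)\le P$, because there $H_{bb}=1/m_b$. We show that the other terms sum to at most $4P$.

Extend functions on $S$ linearly between neighbours. For $x\in(x_{\min},\bar x)\setminus S$ and any $f:S\to\mathbb R$,

$$
u(x)^2\,(f/u)'(x)=\sum_{a<x}\Big[u(a)\,\partial^2f(a)-\tfrac12m_af(a)\Big].\tag{11}
$$

Indeed, $f'u-fu'$ is constant between neighbours and jumps by $u\,\partial^2f-f\,\partial^2u$ at each point of $S$. Moreover $\partial^2u(a)=m_a/2$ for $a<\bar x$, since $\bar x\in S$.

First apply (11) to $h=H_{\cdot\,b}$, where $x_{\min}<b\le\bar x$. Since $u\,\partial^2h=mh-\mathbf 1_{\{b\}}$, we get $(h/u)'\ge-u^{-2}$. Integrating, and using $u(b)\le u(\bar x)$,

$$
H_{bb}\le H_{\bar xb}+u(b)\int_b^{\bar x}u^{-2}.\tag{12}
$$

Next, the identity $H\mathcal L=\mathrm{Id}$ and the symmetry of $\partial^2$ give $\partial^2\psi=m\pi-\mathbf 1_{\{t\}}$. Applying (11) to $\psi$ yields

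$$
\sum_{b<x}m_b\psi(b)=2u(x)^2(\psi/u)'(x)+2u(t)\mathbf 1\{t<x\}.\tag{13}
$$

Multiply (12) by $m_b\pi(b)$ and sum over $b$. By part (a), the terms $H_{\bar xb}$ contribute at most $P$. By (13) and $\psi/u\ge0$, the integrals contribute at most

$$
2\pi(\bar x)+2u(t)\int_t^{\bar x}u^{-2},
$$

where the last term is present only if $x_{\min}<t<\bar x$. On $(t,\bar x)$ we have $u'\ge r(t)/2$, so

$$
u(t)\int_t^{\bar x}u^{-2}\le\frac{2u(t)}{r(t)}\int_t^{\bar x}\frac{u'}{u^2}\le\frac P2 .
$$

The total is at most $P+2P+P=4P$. ∎

## C Lower Bound for Symmetric Positive Definite Matrices

We prove Theorem 4.4 by Assouad's method. The matrices of determinant one in $\mathrm{SPD}(2)$ form a hyperbolic plane $\mathbb H$, isometric to the upper half-plane with metric $2(d\xi^2+d\zeta^2)/\zeta^2$. Block-diagonal matrices give a closed convex copy of the product $\mathbb H^J$ in $\mathrm{SPD}(2J)$. Projection onto it is 1-Lipschitz, so we may assume that the estimators take values there. Fréchet means of measures on $\mathbb H^J$ are computed factor by factor.

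**The geodesics.** For $1\le i\le J$, put $n_i=2^i$ and $a_i=\sigma/(20\sqrt{n_i})$. In factor $i$, consider the two geodesics

$$
\gamma^{i,\pm}(x)=\big(\pm a_i,\ e^{nx/n_i}\big).
$$

Each choice of $J$ signs defines a geodesic $\gamma$ of the product. At $x_j$, the two candidates in factor $i$ are $2\delta_{ij}$ apart, where $\delta_{ij}=\sqrt2\operatorname{arsinh}(a_ie^{-j/n_i})$. Since $a_i\le1$,

$$
a_ie^{-j/n_i}\le\delta_{ij}\le\sqrt2\,a_ie^{-j/n_i}.
$$

**The noise.** Put

$$
s_{ij}^2=\frac{\sigma^2}{20}\sqrt{j/n_i}\;e^{-j/n_i},\qquad\beta_{ij}=\frac{\delta_{ij}}{s_{ij}}.
$$

Then

$$
\sum_j\beta_{ij}^2\le\frac1{10}\sum_{j\ge1}\frac{e^{-j/n_i}}{\sqrt{jn_i}}\le\frac{\sqrt\pi}{10}<\frac14 .\tag{14}
$$

Identify the complete geodesic through $\gamma^{i,\pm}(x_j)$ with $\mathbb R$, so that these two points become $\pm\delta_{ij}$. Under the sign $\pm$, let component $i$ of $y_j$ equal $s_{ij}$ with probability $(1\pm\beta_{ij})/2$, and $-s_{ij}$ otherwise. All components of all responses are independent.

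The Fréchet mean of $y_j$ is then $\gamma_j$. The sum of $\sqrt z\,e^{-z}$ over any geometric progression with ratio 2 is at most 5. Hence $d(y_j,\gamma_j)^2\le4\sum_is_{ij}^2\le\sigma^2$.

**The risk.** Draw the signs uniformly, and condition on all but the $i$th. The two resulting laws of the data have squared Hellinger affinity $\prod_j(1-\beta_{ij}^2)\ge3/4$, by (14). Their total variation distance is therefore at most $1/2$.

For any estimate, the sums of squared errors in factor $i$ under the two signs add up to at least

$$
2\sum_j\delta_{ij}^2\ge2n_ia_i^2e^{-2}=\frac{\sigma^2}{200e^2}.
$$

The average risk in factor $i$ is thus at least $\frac12\cdot\frac12\cdot\sigma^2/(200e^2)>\sigma^2/6000$. Sum over the $J$ factors and divide by $n$. ∎

## D Positive Curvature

We prove Theorem 4.5. Rescale so that $\kappa_h=1$, and put $\bar d=\min\{d,\pi\}$. The cone $\mathcal C$ over $\mathcal M$ consists of pairs $(\rho,q)$ with $\rho\ge0$, all pairs with $\rho=0$ being identified. We write its distance as

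$$
|(\rho,q)-(\rho',q')|^2=\rho^2+\rho'^2-2\rho\rho'\cos\bar d(q,q').
$$

By Berestovskii's theorem, the cone over a complete CAT(1) space is a Hadamard space (Bridson and Haefliger, 1999, I.5.9 and II.3.14). We identify $q\in\mathcal M$ with $(1,q)$. Multiplying the first coordinate by a constant scales all distances by that constant. Below, $C$ denotes universal constants.

**Lifting the responses.** Put $e_j=d(y_j,\gamma_j)\le\tau\le\pi/4$ and

$$
\lambda_j=\mathbb E[e_j\cot e_j]\in[\pi/4,1],\qquad Y_j=\Big(\frac{e_j}{\lambda_j\sin e_j},\ y_j\Big)\in\mathcal C,
$$

with the expressions extended continuously to $e_j=0$. Since $|e_j\cot e_j-\lambda_j|\le1-\cos\tau\le\tau$, we have

$$
|Y_j-\gamma_j|^2=\lambda_j^{-2}\big[(e_j\cot e_j-\lambda_j)^2+e_j^2\big]\le4\tau^2 .
$$

The function $\Theta=\arccos^2$ is convex and decreasing on $[-1,1]$, with $\Theta'(\cos e)=-2e/\sin e$. Its tangent line at $\cos e_j$ gives, for every $q\in\mathcal M$,

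$$
\bar d(y_j,q)^2-e_j^2\ge\lambda_j\big(|Y_j-q|^2-|Y_j-\gamma_j|^2\big).\tag{15}
$$

We claim that $\gamma_j$ is the Fréchet mean of $Y_j$ in $\mathcal C$. Let $0<\theta=d(\gamma_j,q)\le\pi/4$, and let $q_s$ be the point at distance $s$ from $\gamma_j$ towards $q$. Comparison with the sphere gives

$$
\cos d(y_j,q_s)\ge w_s:=\frac{\sin(\theta-s)\cos e_j+\sin s\,\cos d(y_j,q)}{\sin\theta},
$$

where $w_s\in[0,1]$ is the corresponding cosine in the comparison triangle. The minimality of $\gamma_j$ implies $\mathbb E\,\Theta(w_s)\ge\mathbb E\,\Theta(w_0)$. Since $\Theta'$ is bounded on $[0,1]$, we may differentiate at $s=0$ to obtain

$$
\mathbb E\Big[\frac{e_j}{\sin e_j}\cos d(y_j,q)\Big]\le\lambda_j\cos\theta\le\lambda_j .
$$

The left side equals $\lambda_j$ when $q=\gamma_j$. Consequently

$$
\mathbb E|Y_j-(\rho,q)|^2-\mathbb E|Y_j-\gamma_j|^2\ge(\rho-1)^2\ge0
$$

in a neighbourhood of $\gamma_j$. A local minimum of a convex function is global, which proves the claim.

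**Straightening the geodesics.** Divide $[0,1]$ into $K=\lfloor\ell\rfloor+1$ disjoint intervals of equal length. Call the convex hull of the covariates in one such interval a *block*. On a block, a local geodesic of speed at most $\ell$ has length at most 1, and hence is a geodesic (Bridson and Haefliger, 1999, II.1.4).

Prescribe a length in $[0,1]$ for each block. Let $\mathcal G$ be the class of maps that are geodesics of the prescribed length on each block, with no condition linking different blocks. For $g\in\mathcal G$, define

$$
W(g)=\sum_j\lambda_j\big(|Y_j-\gamma_j|^2-|Y_j-g_j|^2\big),\qquad V(g)=\sum_j\lambda_j|g_j-\gamma_j|^2 .
$$

Let $\theta_j\in[0,1]$ be the arc length of $g$ from the start of its block to $x_j$. It is the same for all $g\in\mathcal G$. The cone over a geodesic segment is a flat sector, so within a block the points $(\sec\theta_j,g_j)$ lie on a geodesic of $\mathcal C$, at times $\tan\theta_j$.

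Apply (10) on each block, with covariates $\tan\theta_j$, responses $Y_j$ dilated by $\sec\theta_j$, and weights $\lambda_j\cos^2\theta_j\in[1/5,1]$. The variances are at most $16\tau^2$, and the factors $\cos^2\theta_j$ cancel the dilations. Summing over blocks gives

$$
\mathbb E\sup_{g\in\mathcal G}\big[W(g)+V(g)/3\big]\le B:=CK\tau^2\log(en).\tag{16}
$$

**Concentration.** We use the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26). Let the $Y_j$ be independent and let $Z=\sup_g\sum_j\varphi_{j,g}(Y_j)$, where $\varphi_{j,g}$ takes values in an interval of length $b_{j,g}$. Then, for $t>0$,

$$
\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{4\sup_g\sum_jb_{j,g}^2}\Big).
$$

Our suprema reduce to countable ones by separability. By (2), the $j$th summand of $W(g)$ has $b_{j,g}\le8\tau\lambda_j|g_j-\gamma_j|$, so $\sum_jb_{j,g}^2\le64\tau^2V(g)$.

Call $\mathcal G$ *admissible* if each prescribed length is a multiple of $\tau/n$ within $5\tau\sqrt n$ of the length of $\gamma$ on that block. There are at most $Q=(11n^{3/2})^K$ admissible classes. Put $s=9216\,\tau^2(\log Q+z+1)$. For each class and each integer $i\ge1$, let

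$$
Z_i=\sup\{W(g):g\in\mathcal G,\ (i-1)s\le V(g)<is\},
$$

omitting empty sets. By (16), $\mathbb EZ_i\le B-(i-1)s/3$. Moreover,

$$
\mathbb P\big(Z_i\ge\mathbb EZ_i+is/6\big)\le e^{-i(\log Q+z+1)} .
$$

A union bound shows that, with probability at least $1-e^{-z}$, every $g$ in every admissible class satisfies

$$
W(g)+V(g)/6\le B+s/3 .\tag{17}
$$

**Conclusion.** Let $\hat\gamma$ be as in the theorem. Since $E(\hat\gamma)\le E(\gamma)$, we have $d(\hat\gamma_j,\gamma_j)\le2\tau\sqrt n$ for all $j$. The lengths of the two curves on a block therefore differ by at most $4\tau\sqrt n$.

On each block, slow $\hat\gamma$ down so that its length is rounded down to a multiple of $\tau/n$. The resulting map $g$ lies in an admissible class and has $d(g_j,\hat\gamma_j)\le\tau/n$. By Minkowski's inequality,

$$
\sum_jd(y_j,g_j)^2\le\sum_je_j^2+3\tau^2 .
$$

Put $X=\sum_j\big(d(y_j,g_j)^2-\pi^2\big)_+$. Then (15) gives $W(g)\ge X-3\tau^2$, and (17) gives

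$$
X+V(g)/6\le C\tau^2\big(K\log(en)+z\big).
$$

It remains to return to the distance $d$. If $d(g_j,\gamma_j)\le\pi$, then $d(g_j,\gamma_j)\le\frac\pi2|g_j-\gamma_j|$. Otherwise $|g_j-\gamma_j|=2$ and $d(g_j,\gamma_j)^2\le2d(y_j,g_j)^2+2\tau^2$. In both cases,

$$
d(g_j,\gamma_j)^2\le6|g_j-\gamma_j|^2+2\big(d(y_j,g_j)^2-\pi^2\big)_+ .
$$

Hence $\sum_jd(g_j,\gamma_j)^2\le8V(g)+2X$. Since $d(g_j,\hat\gamma_j)\le\tau/n$ and $K\le1+\ell$, the theorem follows. ∎
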